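# A Johnson–Lindenstrauss Lemma for the NTK Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen Johnson–Lindenstrauss matrix in front of a wide ReLU network removes most of its trainable weights. It also changes the neural tangent kernel (NTK), whose eigenvalues are the rates at which the network learns. We determine this change for arbitrary data. After $n$ inputs are projected to $\ell=\Theta(\log n)$ dimensions, the $j$-th eigenvalue of the NTK is at least $\Omega(1/\log^2 n)$ times the $3j$-th eigenvalue of the original NTK, simultaneously for all $j$. The loss $\log^2 n$ is optimal, and the factor $3$ can be lowered to any constant above $2$ but to none below. Up to logarithmic factors and constant factors in the index, the projection replaces each eigenvalue $\lambda_j$ by $\frac1j\sum_{i>j}\lambda_i$. The proof rests on a lower bound for individual NTK eigenvalues that holds for every data set and loses only a polynomial factor in the dimension.

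## 1 Introduction

A very wide neural network trains like a linear model, whose Gram matrix $H$ is the neural tangent kernel [12]. The least eigenvalue of $H$ gives a worst-case convergence rate [10]. The other eigenvalues describe the rest of training: the error along the $j$-th eigenvector decays at rate $\lambda_j(H)$ [3].

Such networks are expensive when the input dimension $d$ is comparable to the sample size $n$. Ailon and Shit [1] proposed to write the first layer as $W=BC$, where $C$ is a frozen $\ell\times d$ Johnson–Lindenstrauss (JL) matrix with $\ell=O(\log n)$, and to train only $B$. They also added a frozen factor on the other side, $W=ABC$. The aim was to keep the NTK guarantees of the dense network at a fraction of its cost.

Their rates, however, are stated in terms of the kernel $H_C$ of the projected data. This leaves open how $H_C$ compares with $H$. The JL lemma does not answer the question. In dimension $O(\log n)$ it lets each entry of the kernel move by a constant, and hence an eigenvalue by order $n$, while the average eigenvalue of $H$ is $1/2$.

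We answer it for the whole spectrum, with no assumption on the data. For all $j$,
$$
\lambda_j(H_C)\ \gtrsim\ \frac{\lambda_{3j}(H)}{\ell^{2}},
$$
and the factor $\ell^2$ cannot be improved (Theorems 5.1 and 5.2). Thus the factorized network keeps a constant fraction of the fast directions of the dense one, counted by dimension, at every time scale. For the model $W=ABC$, we deduce that $\tilde O(j)$ trainable parameters retain the $j$-th eigenvalue at initialization in a similar sense (Theorem 6.1). These results concern eigenvalues. They do not say that the two networks learn the same label vectors quickly.

Distances between inputs control sums of small eigenvalues, through the cost of clustering the data. The difficulty is that such a sum says little about any one of its terms. For orthonormal inputs $H=I/2$, so the tail of the spectrum has mass of order $n$ and no eigenvalue is large. Our main technical result (Theorem 4.1) rules this out in low dimension: a heavy tail forces many large eigenvalues. Its loss is quadratic in the dimension. A loss exponential in the dimension, as packing arguments give, would be polynomial in $n$ after the projection.

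## 2 Related Work

The NTK spectrum is well understood for regular distributions. Spherical harmonics give it for uniform data on a sphere [7], and its decay rate is known on general domains of fixed dimension [14, 22]. Random matrix theory gives limiting spectra for nearly orthogonal or independent inputs [6, 11]. Murray, Jin, Bowman and Montúfar [19] use the power series of the kernel, as we do, to bound its effective rank and to give asymptotic upper bounds on its eigenvalues for nonuniform data.

For worst-case data, attention has centered on the least eigenvalue. Karhadkar, Murray and Montúfar [13] bound it in terms of the separation $\Delta$ of the inputs. Song [20] obtained the tight order $\Delta/\sqrt{\log n}$; see also [5]. We use the same diagonal dominance argument in Theorem 5.3.

In fixed dimension, spectra of operators with arbitrary measures have long been studied through quantities that combine the mass and the diameter of cubes. Lifshits, Linde and Shi [15] treat fractional Brownian fields in this way, and Kesseböhmer and Niemann [24] treat polyharmonic operators. These are the closest precedents for Theorem 4.1. They are asymptotic, and the cube selection in [15] loses factors $2^d$. We know of no earlier bound for all eigenvalues and all data with polynomial dependence on $d$.

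Sketching methods for the NTK [25] compress its feature map and keep the kernel. Here the projection precedes the nonlinearity, so the kernel itself changes.

Two of our lemmas adapt ideas from elsewhere. Lemma 4.1 combines ridge leverage scores [2] with the greedy ball selection of Mettu and Plaxton [18], whose radii were related to clustering cost in [4]. Lemma 4.2 is an approximate-rank form of a consequence of Macaulay's theorem on Hilbert functions [16]. The map in its proof is, up to normalization, Werner's cloning map [23].

## 3 Preliminary

For a positive semidefinite (PSD) matrix $K$, let $\lambda_1(K)\ge\lambda_2(K)\ge\cdots$ be its eigenvalues, padded with zeros, and let $\tau_j(K)=\sum_{i>j}\lambda_i(K)$. If $K$ is a Gram matrix, then $\tau_j(K)$ is the least sum of squared distances from its vectors to a subspace of dimension at most $j$. The function $\tau_j$ is monotone in the PSD order, and $\tau_{2j}(K+K')\le\tau_j(K)+\tau_j(K')$.

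We write $\circ$ for the entrywise product, and $\lesssim$ for an inequality up to an absolute constant. Matrices may have rows in a Hilbert space.

The inputs are unit vectors $x_1,\dots,x_n\in\mathbb R^d$, with $n\ge2$ and repetitions allowed. Let $L$ be the least power of two with $L\ge\ln(10n)$. We use the metric on lines
$$
\rho(x,y)=\sqrt{1-\langle x,y\rangle^2}=\operatorname{dist}(x,\mathbb Ry)=\|xx^T-yy^T\|_F/\sqrt2 .
$$
The $k$-median cost is $\operatorname{cost}_k(X)=\min_S\sum_i\rho(x_i,S)$, where $S$ ranges over nonempty sets of at most $k$ inputs.

**Definition 3.1.** A matrix $C\in\mathbb R^{\ell\times d}$ with $\ell\ge\ln n$ is a *JL matrix for $X$* if $\frac12\|z\|\le\|Cz\|\le2\|z\|$ for every $z$ in the span of any two inputs.

By the JL lemma [17], a matrix with independent Gaussian entries of variance $1/\ell$ has this property with probability $1-\delta$, once $\ell$ exceeds a suitable constant times $\log(n/\delta)$. Our positive results use only Definition 3.1, so they also cover fast transforms.

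### 3.1 Neural Tangent Kernel

The network of [1, 10] is $m^{-1/2}\sum_{r\le m}v_r\max\{0,W_rx\}$, with fixed signs $v_r$ and Gaussian initial weights. Its NTK is $H=H(X)$, with entries $\kappa(\langle x_i,x_{i'}\rangle)$, where
$$
\kappa(t)=\frac t4+\frac{t\arcsin t}{2\pi}.
$$
For $p\ge1$, the coefficient of $t^{2p}$ in $\kappa$ is within constant factors of $p^{-3/2}$.

Let $Q_p$ be the PSD matrix with entries $\langle x_i,x_{i'}\rangle^{2p}$; the matrix $Q_0$ has all entries $1$. For a set $I$ of positive integers put $E_I=\sum_{p\in I}p^{-3/2}Q_p$. Write
$$
E=E_{[1,\infty)},\qquad E'=E_{[L,\infty)} .
$$
Then $H\succeq cE\succeq cE'$ for an absolute constant $c>0$.

The matrix $E$ is the Gram matrix of the features $\psi(x)=\bigoplus_{p\ge1}p^{-3/4}x^{\otimes 2p}$. Let $\Pi_I$ project onto the summands with $p\in I$. With $\rho=\rho(x,y)$,
$$
\langle\Pi_I\psi(x),\psi(y)\rangle=\sum_{p\in I}p^{-3/2}(1-\rho^2)^p,\qquad
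\|\Pi_I(\psi(x)-\psi(y))\|^2\le2\sum_{p\in I}p^{-3/2}\min\{1,p\rho^2\}. \tag{1}
$$
We use the estimates $\sum_{p\le a}p^{-1/2}\le2\sqrt a$ and $\sum_{p\ge a}p^{-3/2}\le3/\sqrt a$. The last sum is at least $2/\sqrt a$ when $a$ is a positive integer. In particular, $\|\psi(x)-\psi(y)\|^2\le10\rho(x,y)$.

Call $X$ *non-antipodal* if $\langle x_i,x_{i'}\rangle\ge-1/2$ for all pairs. This holds, for example, after a bias coordinate is appended by $x\mapsto(x,1)/\sqrt2$.

**Lemma 3.1.** We have $\tau_{2k}(H)\lesssim\operatorname{cost}_k(X)$. If $X$ is non-antipodal, then $\tau_k(H)\lesssim\operatorname{cost}_k(X)$.

*Proof.* Let $\varphi$ be a feature map for $\kappa$, and let $t=\langle x,y\rangle$. For $t\ge0$ we have $1-t^p\le\min\{1,p\rho(x,y)^2\}$, so $\|\varphi(x)-\varphi(y)\|^2\lesssim\rho(x,y)$ as above. For $-1/2\le t<0$ the same bound holds because $\rho\ge\sqrt3/2$. Given an optimal set $S$, project the features onto the span of $\varphi(\pm c)$, $c\in S$. In the non-antipodal case the vectors $\varphi(c)$ suffice. ∎

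## 4 Counting Large Eigenvalues

In this section we bound $\lambda_j(E)$ from below by a clustering cost. The first lemma passes from that cost to the tail $\tau_j(E')$. The other three bound this tail by a single eigenvalue.

**Lemma 4.1.** For $j\ge1$ and $0<\varepsilon\le1$, we have $\operatorname{cost}_{\lfloor(1+\varepsilon)j\rfloor}(X)\lesssim\varepsilon^{-3}\sqrt L\,\tau_j(E')$.

*Proof.* We may assume $j<n$. We may also assume $\varepsilon\ge1/(2n)$, since a smaller $\varepsilon$ gives the same index. Put $\theta=\varepsilon/10$ and take any $\mu>\tau_j(E')/(\theta j)$. Define
$$
g_i=\Pi_{[L,\infty)}\psi(x_i),\qquad \Sigma=\sum_ig_ig_i^T,\qquad l_i=g_i^T(\Sigma+\mu I)^{-1}g_i\in(0,1].
$$
Then $\sum_il_i\le j+\tau_j(E')/\mu\le(1+\theta)j$.

Fix $i$ and $0<r\le1$, and let $m_i(r)$ count the inputs within distance $r$ of $x_i$. Set $P=\lceil L/r^2\rceil$, and let $f$ be the multiple of $\Pi_{[P,\infty)}\psi(x_i)$ with $\langle f,g_i\rangle=1$. By (1), $\|f\|^2\le\sqrt L/r$ and $0\le\langle f,g_{i'}\rangle\le\exp(-P\rho(x_i,x_{i'})^2)$. Cauchy–Schwarz gives
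$$
1/l_i\le f^T(\Sigma+\mu I)f\le m_i(r)+ne^{-2L}+\mu\sqrt L/r .
$$
Here $ne^{-2L}\le\theta\le\theta/l_i$. Put $r_i=\mu\sqrt L\,l_i/\theta$. Whenever $r_i\le1$, we obtain $m_i(r_i)\ge(1-2\theta)/l_i$.

Scan the inputs in nondecreasing order of $r_i$. Make $x_i$ a center unless an earlier center lies within $r_i/\theta$ of it. The resulting cost is at most $\sum_ir_i/\theta\le2\mu\sqrt L\,j/\theta^2$.

It remains to count the centers, and we may assume there are at least two. The last center then has radius below $1$, and so do all the others. The balls of radius $r_c$ about the centers $x_c$ are disjoint.

Every input $x_i$ in such a ball has $r_i>(1-\theta)r_c$. Otherwise it was scanned before $x_c$, and an earlier center would lie within $r_c+r_i/\theta\le r_c/\theta$ of $x_c$. The sum of $l_i$ over each ball is therefore at least $(1-\theta)(1-2\theta)$. So the number of centers is at most
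$$
\frac{(1+\theta)j}{(1-\theta)(1-2\theta)}\le(1+\varepsilon)j .
$$
Let $\mu$ decrease to $\tau_j(E')/(\theta j)$. ∎

The dimension enters only through the next lemma. It says that raising the degree cannot move much mass into the tail unless the eigenvalue at the cut is large.

**Lemma 4.2.** For every PSD matrix $K$ and all integers $p\ge0$ and $h\ge1$,
$$
\tau_h(K\circ Q_{p+1})\le\tau_h(K\circ Q_p)+\Big(\frac{2d}{p+1}+\frac{d^2}{(p+1)^2}\Big)\,h\,\lambda_{h+1}(K\circ Q_{p+1}).
$$

*Proof.* Let $\mathrm{Sym}_q$ be the orthogonal projection of $(\mathbb R^d)^{\otimes q}$ onto symmetric tensors. If $\pi_a$ exchanges factors $a$ and $q+1$, then
$$
\mathrm{Sym}_{q+1}=\frac1{q+1}\Big(I+\sum_{a\le q}\pi_a\Big)(\mathrm{Sym}_q\otimes I).
$$
The partial trace over the last factor sends $I$ to $dI$ and each $\pi_a$ to $I$. It therefore sends $\mathrm{Sym}_{q+1}$ to $\frac{d+q}{q+1}\mathrm{Sym}_q$. Tracing out two factors of $\mathrm{Sym}_{2p+2}$ gives $\gamma\,\mathrm{Sym}_{2p}$, where
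$$
\gamma=\frac{(d+2p)(d+2p+1)}{(2p+1)(2p+2)}\le\Big(1+\frac d{p+1}\Big)^2 .
$$

Write $K$ as the Gram matrix of vectors $a_i\in\mathbb R^n$. Put $w_i=a_i\otimes x_i^{\otimes2p}$ and $w_i'=w_i\otimes x_i\otimes x_i$. Choose an orthogonal projection $T$ of rank at most $h$, with range in the span of the $w_i$, such that
$$
\sum_i\big(\|w_i\|^2-\langle w_i,Tw_i\rangle\big)=\tau_h(K\circ Q_p).
$$
Define
$$
T'=(I_n\otimes\mathrm{Sym}_{2p+2})\,(T\otimes I_d\otimes I_d)\,(I_n\otimes\mathrm{Sym}_{2p+2}).
$$
Then $0\preceq T'\preceq I$ and $\operatorname{tr}T'=\gamma\operatorname{tr}T\le\gamma h$. Also $\langle w_i',T'w_i'\rangle=\langle w_i,Tw_i\rangle$ and $\|w_i'\|=\|w_i\|$.

The operator $\Sigma=\sum_iw_i'w_i'^T$ has eigenvalues $\lambda_i=\lambda_i(K\circ Q_{p+1})$. Hence
$$
\operatorname{tr}\Sigma-\tau_h(K\circ Q_p)=\operatorname{tr}(T'\Sigma)\le\operatorname{tr}(\Sigma-\lambda_{h+1}I)_++\lambda_{h+1}\operatorname{tr}T'\le\sum_{i\le h}\lambda_i+(\gamma-1)h\lambda_{h+1}.
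$$
Rearranging proves the lemma. ∎

We now iterate this bound to control one dyadic range of degrees.

**Lemma 4.3.** For every $h\ge1$ and every power of two $P\ge1$,
$$
\tau_h(E_{[P,2P)})\lesssim\big(d+d^2/\sqrt P\big)\,h\,\lambda_{h+1}(E).
$$

*Proof.* Put $\beta=h\lambda_{h+1}(E)$ and
$$
F_{P,q}=P^{-3/2}\sum_{q\le p<q+P}Q_p=F_{P,0}\circ Q_q .
$$
Since $E_{[P,2P)}\preceq F_{P,P}$, it suffices to bound $t_P=\tau_h(F_{P,P})$.

For $P\le q\le3P$ we have $F_{P,q}\preceq8E$. At most $2P$ applications of Lemma 4.2, with $K=F_{P,0}$, give
$$
\tau_h(F_{P,q})\le t_P+(32d+16d^2/P)\beta\qquad(P\le q\le3P).
$$
Next, $F_{2P,2P}=2^{-3/2}(F_{P,2P}+F_{P,3P})\preceq3E$. Therefore
$$
t_{2P}\le3\beta+\tau_{2h}(F_{2P,2P})\le t_P/\sqrt2+O(d+d^2/P)\,\beta .
$$
Finally, $t_1\le d^2\beta$, because $Q_1\preceq E$ has rank at most $d^2$. Multiply the recursion by $\sqrt{2P}$ and sum the two geometric series. This gives $\sqrt P\,t_P\lesssim(d\sqrt P+d^2)\beta$. ∎

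Adding these bounds over all dyadic ranges would charge the same $j$ eigenvalues once per range, which is too much for a sharp result. We instead split the data into nearly orthogonal blocks. Each block needs only a few ranges, and the blocks share the $j$ large eigenvalues among them.

**Lemma 4.4.** For every $j\ge1$,
$$
\tau_j(E')\lesssim\big(d\log(dL)+d^2/\sqrt L+L\big)\,j\,\lambda_j(E).
$$

*Proof.* Write $\tau=\tau_j(E')$, $\lambda=\lambda_j(E)$ and $\Pi=\Pi_{[L,\infty)}$. Assume $\tau>0$, so that $\lambda>0$. Let $M$ be the least power of two with $M\ge(c_0dL)^6$, where $c_0$ is a large absolute constant. Until $c_0$ is fixed in Step 6, no implied constant depends on it. Put $D=d\log M+d^2/\sqrt L$.

For a matrix $Z$ with singular values $\sigma_i(Z)$, let $\nu(Z,a)$ be the number of them that exceed $a$. Then
$$
\nu(Z+R,a+b)\le\nu(Z,a)+\nu(R,b),\qquad \nu(R,b)\le\|R\|_F^2/b^2 .
$$
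We also use
$$
\Theta(Z)=\sum_i\min\{\sigma_i(Z)^2,\lambda\}=\min_R\big(\lambda\operatorname{rank}R+\|Z-R\|_F^2\big).
$$
The second formula shows that $\Theta$ is subadditive under any partition of the rows or of the columns. It also gives
$$
\Theta(Z+R)\le\Theta(Z)+\lambda\operatorname{rank}R,\qquad
\Theta(Z+R)\le2\Theta(Z)+2\|R\|_F^2,\qquad
\Theta(Z)\le\lambda h+\tau_h(ZZ^T).
$$
Let $\Psi$ have rows $\psi(x_i)$. Since $E'\preceq E$, we have $\tau\le\Theta(\Psi\Pi)$.

*Step 1: blocks.* By Lemma 4.1 there is a set $S$ of at most $2j$ inputs such that the distances $r_i=\rho(x_i,S)$ have sum $\omega\lesssim\sqrt L\,\tau$. Discard the indices with $r_i\le\tau/(100n)$. For each of these, let $c(i)$ be a nearest point of $S$.

Put $\epsilon_s=M^{-s}$. Choose nested sets $S_s\subseteq S_{s+1}\subseteq S$, with $S_s$ maximal subject to having all pairwise distances greater than $\epsilon_s$. For $s\le0$ this is a single point.

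A retained index $i$ has *level* $s\ge0$ if $\epsilon_{s+1}<r_i\le\epsilon_s$. For such an index, let $c(i)$ be a nearest point of $S_{s+1}$. By maximality,
$$
r_i\le\rho(x_i,c(i))\le r_i+\epsilon_{s+1}\le2r_i .
$$

A *cell* consists of all retained indices with a given level $s$ and a given center $c$. It is *isolated* if every other point of $S_{s+1}$ is farther than $\epsilon_{s-1}$ from $c$. Each isolated cell is a *block*. The remaining cells of level $s$, if there are any, are merged into one more block. Let $b_U$ be the number of cells in a block $U$.

There are at most $12j$ non-isolated cells. Indeed, the center of such a cell either lies in $S_{s+1}\setminus S_{s-2}$, or lies in $S_{s-2}$ and is within $\epsilon_{s-1}$ of a point of $S_{s+1}\setminus S_{s-2}$. Two points of $S_{s-2}$ cannot share such a neighbor. So the number of these cells is at most $2\sum_s|S_{s+1}\setminus S_{s-2}|\le6|S|$.

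*Step 2: each level uses few degrees.* Let $Z$ have rows $z_i=\psi(x_i)-\psi(c(i))$. For $i$ of level $s$, put
$$
z_i'=\Pi_{I_s}z_i,\qquad I_s=\{p\ge1: M^{2s-1}\le p<M^{2s+3}\}.
$$
By (1),
$$
\|z_i-z_i'\|^2\le16M^{s-1/2}r_i^2+6M^{-s-3/2}\le22\,r_i/\sqrt M .
$$
A subscript $U$ will denote restriction to the rows in $U$. Put $e_U=\|Z_U-Z_U'\|_F^2$ and $\eta=\omega/\sqrt M$. Then $\sum_Ue_U\lesssim\eta$.

*Step 3: the blocks share the large eigenvalues.* Let $n_U=\nu(Z_U',3\sqrt\lambda)$. We claim that
$$
\sum_Un_U\lesssim j+\eta/\lambda . \tag{2}
$$
Consider the levels of one parity, and let $G$ be the Gram matrix of their vectors $z_i'$. Since $Z-\Psi$ has rank at most $2j$, Step 2 gives
$$
\nu(G,4\lambda)\le\nu(Z,\sqrt\lambda)+\sum_Ue_U/\lambda\le3j+O(\eta/\lambda).
$$

Distinct levels of the same parity have disjoint sets $I_s$, so their vectors are orthogonal. Now let $i$ and $i'$ lie in different blocks of level $s$. One of these blocks is an isolated cell, so $\rho(c(i),c(i'))>\epsilon_{s-1}$. Each of $x_i,c(i)$ is then at distance at least $\epsilon_{s-1}-4\epsilon_s\ge\epsilon_{s-1}/2$ from each of $x_{i'},c(i')$. By (1),
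$$
|G_{ii'}|\le4e^{-M/4}\sum_{p\ge M^{2s-1}}p^{-3/2}\le12M^{3/2}e^{-M/4}r_i .
$$

Let $R$ be the part of $G$ outside its diagonal blocks. Its trace norm is at most the sum of the absolute values of its entries. This sum is at most $12nM^{3/2}e^{-M/4}\omega\lesssim\eta$, because $M\ge8L$. For this parity,
$$
\sum_Un_U=\nu(G-R,9\lambda)\le\nu(G,4\lambda)+\nu(R,5\lambda)\lesssim j+\eta/\lambda .
$$
Adding the two parities proves (2).

*Step 4: active blocks.* Call a block *quiet* if it is an isolated cell with $n_U=0$, and *active* otherwise. For an active block put
$$
h_U=n_U+b_U+\lfloor e_U/\lambda\rfloor\ge1 .
$$
An active isolated cell has $b_U=1\le n_U$. So Steps 1–3 give $\sum_{U\text{ active}}h_U\lesssim j+\eta/\lambda$.

The matrix $\Psi_U$ is the sum of $Z_U'$, of $Z_U-Z_U'$, and of a matrix of rank at most $b_U$. Hence $\nu(\Psi_U,4\sqrt\lambda)\le h_U$. Apply Lemma 4.3 to the inputs in $U$, with $h=h_U$. For each power of two $P\ge1$ it gives
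$$
\Theta(\Psi_U\Pi_{[P,2P)})\lesssim(d+d^2/\sqrt P)\,h_U\lambda .
$$

If $U$ has level $s$, then $I_s\cap[L,\infty)$ is a union of at most $4\log_2M$ such ranges, all with $P\ge L$. Also $Z_U'\Pi$ differs from $\Psi_U\Pi_{I_s}\Pi$ by a matrix of rank at most $b_U$. Thus $\Theta(Z_U'\Pi)\lesssim Dh_U\lambda$, and
$$
\sum_{U\text{ active}}\Theta(Z_U'\Pi)\lesssim D(j\lambda+\eta). \tag{3}
$$

*Step 5: quiet blocks.* Let $U$ be a quiet block with center $c$ and level $s$. Split it into nonempty sets $V=\{i\in U:r/2<r_i\le r\}$, where $r\le1$ is a power of two. For one such set put $P=r^{-2}$, so that $[P,2P)\subseteq I_s$.

Let $f=\Pi_{[P,2P)}\psi(c)$. Then $\|f\|^2\ge r/3$. For $i\in V$ we have $\rho(x_i,c)>r/2$, so (1) gives
$$
-\langle z_i',f\rangle\ge(1-e^{-1/4})\|f\|^2\ge\|f\|^2/5 .
$$
Since $\|Z_U'\|^2\le9\lambda$, it follows that $|V|\,r\le675\lambda$. Therefore $\sum_{i\in V}\|z_i'\|^2\le20|V|\,r\lesssim\lambda$.

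All retained distances lie in $(\tau/(100n),\omega]$, so only $O(L)$ values of $r$ occur. Each value determines the level, and so gives at most $|S|$ sets $V$. Hence
$$
\sum_{U\text{ quiet}}\Theta(Z_U'\Pi)\le\sum_{U\text{ quiet}}\|Z_U'\|_F^2\lesssim Lj\lambda . \tag{4}
$$

*Step 6: conclusion.* The discarded rows of $Z$ have total squared norm at most $\tau/10$. The properties of $\Theta$, with (3) and (4), give
$$
\tau\le2j\lambda+\frac\tau{10}+2\sum_Ue_U+2\sum_U\Theta(Z_U'\Pi)\le\frac\tau{10}+O\big((D+L)j\lambda\big)+O(D\eta).
$$
Here $D\eta\lesssim\tau D\sqrt{L/M}\lesssim\tau M^{-1/6}\log M$. Fix $c_0$ so large that the last term of the display is at most $\tau/2$. Then $\tau\lesssim(D+L)j\lambda$, and $\log M\lesssim\log(dL)$. ∎

We can now state the main result of this section.

**Theorem 4.1.** For any $n$ unit vectors in $\mathbb R^d$, every $j\ge1$ and every $0<\varepsilon\le1$,
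$$
\lambda_j(H)\ \gtrsim\ \lambda_j(E)\ \gtrsim\ \frac{\varepsilon^3}{d^2+\log^{3/2}n}\cdot\frac{\operatorname{cost}_{\lfloor(1+\varepsilon)j\rfloor}(X)}{j}.
$$
Conversely, $\lambda_{3j}(H)\lesssim\operatorname{cost}_j(X)/j$.

*Proof.* Combine Lemmas 4.1 and 4.4. It remains to check that $d\sqrt L\log(dL)\lesssim d^2+L^{3/2}$. If $d\ge L$, the left side is $O(d^{3/2}\log d)$. If $d<L$, it is at most $2d\sqrt L\log L\le d^2+L\log^2L$. The converse follows from $j\lambda_{3j}(H)\le\tau_{2j}(H)$ and Lemma 3.1. ∎

## 5 Reducing Input Dimension

Let $W=BC$, with $C$ frozen and $B$ trained from a standard Gaussian initialization. Put $y_i=Cx_i/\|Cx_i\|$. The NTK of this network is
$$
(H_C)_{ii'}=\|Cx_i\|\,\|Cx_{i'}\|\,\kappa(\langle y_i,y_{i'}\rangle).
$$

**Lemma 5.1.** If $C$ is a JL matrix for $X$, then $\rho(y_i,y_{i'})$, $\operatorname{cost}_k(Y)$ and $\lambda_j(H_C)$ are within a factor $4$ of $\rho(x_i,x_{i'})$, $\operatorname{cost}_k(X)$ and $\lambda_j(H(Y))$, respectively.

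*Proof.* The first two claims follow from $\rho(y_i,y_{i'})=\min_t\|C(x_i-tx_{i'})\|/\|Cx_i\|$. For the third, $H_C$ is $H(Y)$ multiplied on both sides by a diagonal matrix with entries in $[1/2,2]$. ∎

**Theorem 5.1.** Let $C\in\mathbb R^{\ell\times d}$ be a JL matrix for $X$. For every $j\ge1$ and $0<\varepsilon\le1$,
$$
\lambda_j(H_C)\ \gtrsim\ \frac{\varepsilon^4}{\ell^2}\,\lambda_{\lceil(2+\varepsilon)j\rceil}(H). \tag{5}
$$
If $X$ is non-antipodal, then $2+\varepsilon$ can be replaced by $1+\varepsilon$. Moreover, for every $X$,
$$
\lambda_j(H_C)\gtrsim\frac1{\ell^2}\cdot\frac{\tau_{4j}(H)}j,\qquad
\lambda_{5j}(H_C)\lesssim\sqrt{\log n}\cdot\frac{\tau_j(H)}j . \tag{6}
$$

*Proof.* Apply Theorem 4.1 to $Y\subset\mathbb R^\ell$. Lemma 5.1 and $\ell\ge\ln n$ give
$$
\operatorname{cost}_{\lfloor(1+\varepsilon)j\rfloor}(X)\lesssim\varepsilon^{-3}\ell^2\,j\,\lambda_j(H_C). \tag{7}
$$
Let $k=\lfloor(1+\varepsilon/3)j\rfloor$ and $J=\lceil(2+\varepsilon)j\rceil$. Then $J-2k\ge\varepsilon j/3$, so Lemma 3.1 gives
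$$
\varepsilon j\,\lambda_J(H)\lesssim\tau_{2k}(H)\lesssim\operatorname{cost}_k(X).
$$
Together with (7) for $\varepsilon/3$, this proves (5). In the non-antipodal case use $\tau_k(H)$ and $J=\lceil(1+\varepsilon)j\rceil$.

The first bound in (6) is (7) with $\varepsilon=1$, combined with Lemma 3.1. For the second, Lemmas 3.1, 4.1 and 5.1 give
$$
j\lambda_{5j}(H_C)\lesssim\tau_{4j}(H(Y))\lesssim\operatorname{cost}_{2j}(Y)\lesssim\operatorname{cost}_{2j}(X)\lesssim\sqrt L\,\tau_j(H).\qquad∎
$$

Theorems 4.1 and 5.1 use only two facts about $\kappa$. Its coefficients are nonnegative and $O((p+1)^{-3/2})$, and those of positive even degree are $\Omega(p^{-3/2})$.

The ReLU NTK of any fixed depth has both properties. Chen and Xu [8] prove the bound $O(p^{-3/2})$ for its coefficients. The lower bound holds because each extra layer multiplies the kernel by a nonnegative series with constant term at least $1/2$, and then adds a nonnegative series. So both theorems hold for these kernels, with $H(Y)$ in place of $H_C$ and with constants depending on the kernel.

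Next we show that both losses in (5) are necessary.

**Theorem 5.2.**

1. Fix an integer $a\ge1$. Suppose $c_1\log n\le\ell\le n^{1/13}$, where $c_1$ is a large absolute constant and $n$ is large in terms of $a$. There are $n$ unit vectors and an index $j$ with $\lambda_{aj}(H)>0$ such that a Gaussian $C$ satisfies $\lambda_j(H_C)\lesssim a\ell^{-2}\lambda_{aj}(H)$ with probability at least $1/2$.
2. For even $n$, there are $n$ unit vectors with $H=I/2$ and $\operatorname{rank}H_C\le n/2+\ell$ for every $C$. So when $\ell=o(n)$, no index factor below $2$ is possible in (5), whatever loss is allowed in the eigenvalue.

*Proof.* (1) Put $j=\ell^4$ and $d=aj$. Draw the inputs independently and uniformly from the sphere in $\mathbb R^d$. Then
$$
\mathbb E\Big\|\frac1n\sum_ix_ix_i^T-\frac Id\Big\|_F^2\le\frac1n .
$$
Since $\sqrt n\ge8d$, the linear term of $\kappa$ gives $\lambda_{aj}(H)\ge n/(8d)$ with probability at least $0.9$.

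Consider the integral operator of $\kappa$ for the uniform measure on the sphere in $\mathbb R^\ell$. It is PSD, has trace $1/2$, and acts as a scalar on the spherical harmonics of each degree. It vanishes on odd degrees above $1$. Degrees $0,1,2,4$ have total dimension $\binom{\ell+3}4+\ell<j$, and every degree from $6$ on has dimension at least $\binom\ell6$. So its $j$-th eigenvalue is $O(\ell^{-6})$.

Given $C$, the vectors $y_i$ are independent. With $\Sigma=CC^T$, their density relative to the uniform measure is
$$
(\det\Sigma)^{-1/2}(y^T\Sigma^{-1}y)^{-\ell/2}\le\big(\lambda_1(\Sigma)/\lambda_\ell(\Sigma)\big)^{\ell/2}.
$$
The singular values of a standard Gaussian $p\times q$ matrix, $p\le q$, lie within $\sqrt p+t$ of $\sqrt q$ with probability at least $1-2e^{-t^2/2}$ [9]. Hence, with probability at least $0.9$, the ratio above is $1+O(\ell^{-3/2})$ and the density is at most $2$.

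On that event $\mathbb E\,\varphi(y)\varphi(y)^T$ is at most twice its value under the uniform measure, so its $j$-th eigenvalue is $O(\ell^{-6})$. Its empirical version is within $2/\sqrt n$ of it in Hilbert–Schmidt norm with probability at least $0.9$, by a second moment bound. Then
$$
\lambda_j(H(Y))\lesssim n\ell^{-6}+\sqrt n\lesssim n\ell^{-6}.
$$
Also $C$ is a JL matrix with probability at least $0.9$. By Lemma 5.1, the claim holds with probability at least $0.6$ over $X$ and $C$. By averaging, it holds with at least this probability for some fixed $X$.

(2) Take the vectors $\pm e_1,\dots,\pm e_{n/2}$. Since $\kappa(0)=\kappa(-1)=0$, we have $H=I/2$. The even part of $\kappa$ gives equal rows of $H_C$ for $e_i$ and $-e_i$, and the linear part has rank at most $\ell$. ∎

Inequality (5) says nothing once its index exceeds $n$, and part 2 shows that the bottom of the spectrum can be lost altogether. For non-antipodal data it survives.

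**Theorem 5.3.** Let $X$ be non-antipodal and let $C$ be a JL matrix for $X$. For $0\le i<n/2$,
$$
\lambda_{n-2i}(H_C)\gtrsim\lambda_{n-i}(H)/\sqrt{\log n}.
$$
For $i=0$ and $\ell=O(\log n)$, the factor $\sqrt{\log n}$ is optimal.

*Proof.* Put $k=n-2i$. If $k=1$, then $\lambda_1(H_C)\ge1/8$ and $\lambda_{n-i}(H)\le1$, so assume $k\ge2$. Choose $k$ inputs in turn, each as far as possible from those already chosen. Let $\Delta$ be the distance from the last one to the earlier ones. Then $\operatorname{cost}_{k-1}(X)\le(2i+1)\Delta$, and Lemma 3.1 gives
$$
\lambda_{n-i}(H)\le\tau_{k-1}(H)/(i+1)\lesssim\Delta .
$$

We may assume $\Delta>0$. The $k$ corresponding points of $Y$ are at mutual distances at least $\Delta/4$. On these points $Q_p\succeq I/2$ for $p\ge16L/\Delta^2$, by diagonal dominance. Summing over $p$ and using interlacing gives $\lambda_k(H_C)\gtrsim\Delta/\sqrt L$.

For optimality take orthonormal inputs, so that $H=I/2$. Let $p=\lfloor c\log n\rfloor$ with $c$ small. The terms of $\kappa$ of degree at most $p$ contribute rank at most $\binom{\ell+p}p\le n/2$ to $H_C$. The other terms contribute trace $O(n/\sqrt p)$. Hence $\lambda_n(H_C)=O(1/\sqrt{\log n})$. ∎

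In particular, the least eigenvalues of the two kernels need not agree up to a constant, as the running time comparison in [1] would require.

**Running Time.** At infinite width, gradient flow multiplies the residual by $e^{-tH}$. The largest dimension of a space of residuals that shrink by a factor $e$ within time $t$ is $N_H(t)=\#\{j:\lambda_j(H)\ge1/t\}$. By (5), there is an absolute constant $c_2$ such that
$$
N_{H_C}(c_2\ell^2t)\ge\lfloor N_H(t)/3\rfloor\qquad\text{for all }t>0 .
$$

If the initial residual has identity second moment, the expected squared error at time $t$ is $\operatorname{tr}e^{-2tH}$. For non-antipodal data, group the eigenvalues of $H_C$ in pairs from the bottom and apply Theorem 5.3. This gives $\operatorname{tr}e^{-2c_3t\sqrt{\log n}\,H_C}\le2\operatorname{tr}e^{-2tH}$ for all $t$, with $c_3$ absolute.

Both slowdowns are polylogarithmic. Once the inputs are projected, a gradient step costs $O(nm\ell)$ in place of $O(nmd)$.

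## 6 Reducing Effective Network Width

We turn to the second model of [1], in which $W=ABC$ and only $B\in\mathbb R^{k\times\ell}$ is trained. The entries of $A\in\mathbb R^{m\times k}$ and the initial entries of $B$ are independent Gaussians, of variance $1/k$ and $1$ respectively. Let $\Gamma_{ir}=v_r\mathbb 1\{A_rBCx_i\ge0\}$. The tangent kernel at initialization is
$$
(H_{A,C})_{ii'}=\langle Cx_i,Cx_{i'}\rangle\,\frac{(\Gamma AA^T\Gamma^T)_{ii'}}m .
$$

**Lemma 6.1.** Let $K$ be PSD, and let $G$ be the Gram matrix of unit vectors in $\mathbb R^\ell$. Then $\lambda_j(G\circ K)\ge\lambda_{2j}(K)/(2\ell)$.

*Proof.* Assume $\lambda_{2j}(K)>0$. Then $K\succeq\lambda_{2j}(K)\,T$ for an orthogonal projection $T$ of rank $2j$. The matrix $G\circ T$ has trace $2j$ and rank at most $2j\ell$, and it satisfies $0\preceq G\circ T\preceq G\circ I=I$. Its eigenvalues after the $j$-th therefore sum to at least $j$. So its $j$-th eigenvalue is at least $1/(2\ell)$. ∎

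**Theorem 6.1.** There is an absolute constant $c_4$ with the following property. Let $C$ be a JL matrix for $X$, let $0<\delta<1/2$, and suppose $\lambda_{17j}(H)>0$. If
$$
k\ge c_4\big(j+\ell+\log(1/\delta)\big)\qquad\text{and}\qquad m\ge c_4\,\frac{\ell^3\,n\log(2j/\delta)}{\lambda_{17j}(H)},
$$
then $\lambda_j(H_{A,C})\gtrsim\ell^{-4}\lambda_{17j}(H)$ with probability at least $1-\delta$.

*Proof.* Each of the three random events below fails with probability at most $\delta/3$. By [9], the singular values of $B/\sqrt k$ lie in $[1/2,2]$. Fix such a $B$. The unit vectors $u_i=BCx_i/\|BCx_i\|$ lie in a space of dimension $\ell$, and their distances are at least $1/16$ of the original ones.

Let $G_u$ be their Gram matrix, and let $E_u$ be the matrix $E$ for these points. Theorem 4.1 and Lemma 3.1 give
$$
\lambda_{4j}(E_u)\gtrsim\frac{\operatorname{cost}_{8j}(X)}{\ell^2j}\gtrsim\frac{\lambda_{17j}(H)}{\ell^2}.
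$$
The matrix $K=\mathbb E_A[\Gamma\Gamma^T/m]$ has entries $\frac14+\frac1{2\pi}\arcsin\langle u_i,u_{i'}\rangle$. Comparing coefficients shows that $K\succeq c\,G_u\circ E_u$. By Lemma 6.1,
$$
\mu:=\lambda_{2j}(K)\gtrsim\ell^{-3}\lambda_{17j}(H).
$$

The columns of $\Gamma$ are independent and have squared norm at most $n$. Apply the matrix Chernoff bound [21] on the top $2j$-dimensional eigenspace of $K$. It gives $\lambda_{2j}(\Gamma\Gamma^T/m)\ge\mu/2$, except with probability at most $2j\,e^{-m\mu/(8n)}$.

Let $U$ be an orthonormal basis of the orthogonal complement of the range of $B$. The matrix $AU$ is independent of $AB$, and hence of $\Gamma$. Let $V$ contain the top $2j$ right singular vectors of $\Gamma$. Given $\Gamma$, the matrix $V^TAU$ is Gaussian of size $2j\times(k-\ell)$, with entries of variance $1/k$. By [9], its least singular value is at least $1/2$.

It follows that $\lambda_{2j}(\Gamma AA^T\Gamma^T/m)\ge\mu/8$. Apply Lemma 6.1 once more, with the Gram matrix of $Y$, and use $\|Cx_i\|\ge1/2$. ∎

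**Parameter Count.** For constant $\delta$ and $\ell=\Theta(\log n)$, the theorem needs $k\ell=O((j+\log n)\log n)$ trainable parameters, whatever the input dimension. At least $j$ are needed for the $j$-th eigenvalue to be nonzero. The theorem concerns initialization, and we do not claim that the kernel stays fixed during training at these values of $k$ and $m$.

## 7 Conclusion

For every data set, a projection to $\Theta(\log n)$ dimensions preserves the NTK eigenvalues from below, up to a constant factor in the index. The worst-case loss is $\Theta(\log^2n)$. The underlying reason is that in low dimension a heavy spectral tail forces many large eigenvalues, with a loss only polynomial in the dimension.

The example attaining the loss uses the absence of higher odd harmonics in the bias-free two-layer kernel. Our bound also holds with a bias and at greater depth, but there the optimal power of $\log n$ remains open.
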